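\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\boldsymbol{\mathcal{N}}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\agg}[1]{\langle #1\rangle}

\begin{document}
\title{A Short Proof of the Intersection Threshold for Coded Polynomial Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded polynomial aggregation (CPA) recovers a weighted sum of $K$ evaluations of a polynomial of degree $d$ without decoding the summands.
Zhong, Kliewer, and Ji studied CPA over the complex numbers, with nonzero weights and generic data points, when there are at least two responses but too few for individual decoding.
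They found the exact number of workers that the admissible non-straggler sets must share for a reduced system of orthogonality conditions to be solvable, and showed that this number guarantees exact recovery.
Their proof relies on adapting a proof from a companion paper.
In this paper, we give a short, self-contained proof of both directions of their theorem.
The idea is to let data points coincide, so that every genericity condition can be checked with one Vandermonde identity.
The proof also shows that for $d\ge2$ the theorem holds for all distinct data points, and it gives an explicit exceptional set for $d=1$.
\end{abstract}

\section{Introduction}
In coded distributed computing, a master sends encoded data to several workers so that it can finish a computation even if some of them, the \emph{stragglers}, never answer.
Polynomial codes~\cite{YMA} and Lagrange coded computing~\cite{LCC} achieve this by interpolation.
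The latter recovers the values of a polynomial of degree $d$ on $K$ inputs from any $d(K-1)+1$ responses.

Fewer responses can suffice if only a weighted sum of these values is wanted.
Zhong, Kliewer, and Ji introduced this problem as \emph{coded polynomial aggregation} (CPA)~\cite{ZKJ0}, and in~\cite{ZKJ} they treated a prescribed family of non-straggler sets.
They expressed exact recovery as a system of orthogonality conditions and derived a reduced, sufficient system that involves only the $I$ workers common to all the sets.
Their main theorem \cite[Thm.~2]{ZKJ} states that, for generic data points, the reduced system is solvable exactly when $I$ reaches a threshold $I^*$.
The proof in~\cite{ZKJ} is a sketch, which refers the reader to the proof of \cite[Thm.~2]{ZKJ0} with changed parameters.\footnote{We know \cite{ZKJ0} only through its description in \cite{ZKJ}, and so make no step-by-step comparison with its proof. No result of either paper is assumed here.}

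The reduced system is linear in the coefficients of the polynomial whose roots are the evaluation points.
The difficulty is to find a solution that has full degree, has no repeated root, and vanishes at no data point.
The weights are prescribed complex numbers, so the usual positivity arguments for zeros of orthogonal polynomials do not apply.

In this paper, we settle all three requirements with one computation.
For the orthogonal polynomial of degree $r$, each requirement says that some polynomial in the data points is nonzero.
To see that such a polynomial is not identically zero, we may evaluate it anywhere, including where data points coincide.
Merging the data points into $r$ points gives full degree and simple roots.
Merging them into $r+1$ points gives nonvanishing at the data points.
In both cases the value is a squared Vandermonde determinant times an explicit product.

The tools are classical.
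The determinant formulas for orthogonal polynomials are in \cite[Sec.~2.2]{Szego}.
The link between orthogonality and exactness is the one behind Gauss quadrature; see \cite[Thm.~4.2]{PP} for complex functionals.
The argument closest to ours is the proof by Huang, Miao, and Ye \cite[Cor.~3.6]{HMY} of Sylvester's theorem on generic binary forms~\cite{Sylvester}.
They test the same resultant on a sum of $r$ powers.
In their setting all moments vary freely and there are no points to avoid.
We add the merging step, which respects the prescribed weights, and the evaluation at $r+1$ points.

This paper contributes the following.
\begin{enumerate}
\item We prove \cite[Thm.~2]{ZKJ} in full, for all nonzero complex weights, using only elementary determinants and the resultant test for repeated roots. We also prove the recovery criterion \cite[Thm.~1]{ZKJ} on which it rests.
\item We remove the genericity assumption for $d\ge2$. For $d=1$, we make it explicit and show that it cannot be dropped.
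\item For the same data points, we show that $I\ge I^*$ is necessary for exact recovery if the family contains a large enough fraction of the non-straggler sets that include its intersection.
\end{enumerate}

\section{Problem Formulation}
\subsection{CPA over a Non-Straggler Pattern}
We use the model of~\cite{ZKJ} and write $[n]=\{0,\ldots,n-1\}$.
A master has $N$ workers, complex matrices $\boldsymbol{X}_0,\ldots,\boldsymbol{X}_{K-1}$ of a common size, and a vector $\bw\in\CC^K$ of nonzero weights.
For a fixed polynomial $F$ of degree $d$, applied entry by entry, it wants
\begin{equation}
\boldsymbol{Y}\triangleq\sum_{k\in[K]}w_kF(\boldsymbol{X}_k).
\end{equation}

\begin{definition}[Non-Straggler Pattern]
A \emph{non-straggler pattern} is a nonempty family $\bN=\{\cN_g:g\in[G]\}$ of $G$ distinct subsets of $[N]$, each of size $N-S$.
We put $\cI\triangleq\bigcap_g\cN_g$, $I\triangleq|\cI|$, and $L\triangleq N-S-I$.
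\hfill$\diamond$
\end{definition}

Distinct \emph{data points} $\ba=(\alpha_0,\ldots,\alpha_{K-1})\in\CC^K$ are given.
We call \emph{evaluation points} $\beta_n\in\CC$ \emph{valid} if they are distinct and none of them is a data point.
A CPA scheme is a choice of valid $\beta_0,\ldots,\beta_{N-1}$, used as follows.

\subsubsection{Encoding}
Let $E$ be the polynomial of degree less than $K$ with $E(\alpha_k)=\boldsymbol{X}_k$ for all $k$. Worker $n$ receives $E(\beta_n)$.

\subsubsection{Computing}
Unless it straggles, worker $n$ answers with $F(E(\beta_n))$.

\subsubsection{Decoding}
If the workers in $\cN_g$ answer, let $D$ be the polynomial of degree less than $N-S$ with $D(\beta_n)=F(E(\beta_n))$ for $n\in\cN_g$.
The output is $\widehat{\boldsymbol{Y}}(\cN_g)\triangleq\sum_kw_kD(\alpha_k)$.

\begin{definition}[Feasibility]
The scheme is \emph{feasible over $\bN$} if $\widehat{\boldsymbol{Y}}(\cN_g)=\boldsymbol{Y}$ for every $g\in[G]$ and all data matrices.
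\hfill$\diamond$
\end{definition}

\subsection{The Regime Below Individual Decoding}
The polynomial $F(E)$ has degree at most $M\triangleq d(K-1)$, so $M+1$ answers determine every $F(\boldsymbol{X}_k)$.
As in~\cite{ZKJ}, we assume throughout that $K,d,S,N$ are positive integers with
\begin{equation}\label{eq:regime}
2\le N-S\le M.
\end{equation}
In particular, $K\ge2$. We write
\[
C\triangleq M+1-(N-S),\qquad m\triangleq C+L=M+1-I,
\]
and, for a polynomial $f(z)$,
\[
\agg{f}\triangleq\sum_{k\in[K]}w_kf(\alpha_k).
\]

\section{Main Results}
\subsection{Necessary and Sufficient Conditions for Feasibility}
Let $P_g(z)\triangleq\prod_{n\in\cN_g}(z-\beta_n)$. The recovery criterion is as follows.

\begin{theorem}[{\cite[Thm.~1]{ZKJ}}]\label{th:condition}
Under \eqref{eq:regime}, a CPA scheme is feasible over $\bN$ if and only if
\begin{equation}\label{eq:full}
\agg{z^jP_g}=0,\qquad j\in[C],\ g\in[G].
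\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:condition}.
\end{IEEEproof}

\subsection{The Intersection Threshold}
Let $P_\cI(z)\triangleq\prod_{n\in\cI}(z-\beta_n)$. The reduced system of~\cite{ZKJ} is
\begin{equation}\label{eq:reduced}
\agg{z^jP_\cI}=0,\qquad j\in[m].
\end{equation}
The next statement is \cite[Thm.~2]{ZKJ}, except that genericity is required only for $d=1$.
It refers to a nonzero polynomial $\Phi(\ba)$, determined by $K$ and $\bw$, which is written out in \eqref{eq:Phi}.

\begin{theorem}\label{th:main}
Assume \eqref{eq:regime}, and fix nonzero weights, a pattern $\bN$, and distinct data points.
If $d=1$, assume also that $\Phi(\ba)\ne0$. Let
\[
I^*\triangleq
\begin{cases}
\lfloor (K-1)/2\rfloor+1,& d=1,\\
(d-1)(K-1)+1,& d\ge2.
\end{cases}
\]
\begin{enumerate}
\item Valid points $\{\beta_n:n\in\cI\}$ satisfying \eqref{eq:reduced} exist if and only if $I\ge I^*$.
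\item If $I\ge I^*$, then valid points $\{\beta_n:n\in[N]\}$ satisfying \eqref{eq:full} exist, and they give a scheme that is feasible over $\bN$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}, which uses Lemma~\ref{le:key} below.
\end{IEEEproof}

The lower bound in Theorem~\ref{th:main} concerns the reduced system.
For large patterns it also applies to feasibility.

\begin{corollary}\label{co:large}
Under the assumptions of Theorem~\ref{th:main}, suppose that
\begin{equation}\label{eq:large}
G>\frac{L}{L+1}\binom{L+S}{L}.
\end{equation}
Then a scheme feasible over $\bN$ exists if and only if $I\ge I^*$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:large}.
\end{IEEEproof}

For comparison, \cite[Cor.~1]{ZKJ} states a generic form of necessity when $G\ge L+1$, which agrees with \eqref{eq:large} for $S=1$.
That statement excludes a null set of evaluation points, but a designer may choose points in that set.
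Example~\ref{ex:pattern} shows that $G\ge L+1$ alone does not rule out feasible schemes with $I<I^*$.

\subsection{Explicit Construction}
Let $\mu_j\triangleq\agg{z^j}$. For $r\ge1$, let $\boldsymbol{H}_r\triangleq[\mu_{i+j}]_{i,j\in[r]}$ and
\begin{equation}\label{eq:T}
T_r(z)\triangleq\det
\begin{bmatrix}
\mu_0&\mu_1&\cdots&\mu_r\\
\vdots&\vdots&&\vdots\\
\mu_{r-1}&\mu_r&\cdots&\mu_{2r-1}\\
1&z&\cdots&z^r
\end{bmatrix}.
\end{equation}
The coefficient of $z^r$ in $T_r$ is $\det\boldsymbol{H}_r$. Moreover,
\begin{equation}\label{eq:orth}
\agg{z^jT_r}=0,\qquad j\in[r],
\end{equation}
because multiplying the last row by $z^j$ and applying $\agg{\cdot}$ turns it into a copy of row $j$.

\begin{lemma}\label{le:key}
Fix $K\ge2$ and nonzero weights.
\begin{enumerate}
\item[(a)] If the data points are distinct, then $T_{K-1}$ vanishes at none of them.
\item[(b)] There is a nonzero polynomial $\Phi$ such that, whenever $\Phi(\ba)\ne0$, each $T_r$ with $2\le r\le K-1$ has degree $r$, has simple roots, and vanishes at no data point.
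\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

{\bf Construction for $I\ge I^*$:}
Under the assumptions of Theorem~\ref{th:main}, take $\{\beta_n:n\in\cI\}$ to be the roots of
\[
P=\begin{cases}
T_I,& d=1,\\
B+t\,T_{K-1},& d\ge2.
\end{cases}
\]
Here $B$ is any monic polynomial of degree $I$ whose roots are simple and include all the data points, and $t\ne0$ is any number for which $P$ has simple roots.
Complete these points to a valid set in any way.
Appendix~\ref{app:main} verifies the construction and shows that only finitely many $t$ are excluded.

\section{Examples}
The following exact computations illustrate the construction and the hypotheses. They are not used in the proofs.

\begin{example}[The Construction]
Let $d=1$, $\bw=(1,1,1,1)$, and $\ba=(-7,-1,1,7)$.
Then $I^*=2$ and $T_2=400(z^2-25)$, and indeed
$\boldsymbol{Y}=2F(E(5))+2F(E(-5))$.

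Next let $d=2$, $\bw=(1,1)$, and $\ba=(-1,1)$.
Then $I^*=2$ and $T_1=2z$.
With $B=z^2-1$ and $t=3/4$, the roots of $P$ are $-2$ and $1/2$, and
$\boldsymbol{Y}=\frac25F(E(-2))+\frac85F(E(\frac12))$.
\end{example}

\begin{example}[Genericity for $d=1$]
Let $d=1$ and $K=4$, so that $I^*=2$, $I\le3$, and $m=4-I$.
For $\bw=(-1,3,-3,1)$ and $\ba=(0,1,2,3)$ we have $(\mu_0,\ldots,\mu_3)=(0,0,0,6)$.
Hence $\agg{z^{3-I}P_\cI}=6$, and \eqref{eq:reduced} has no solution for any $I$.
For unit weights at the fourth roots of unity we have $\mu_1=\mu_2=\mu_3=0$, so $P_\cI=z$ solves \eqref{eq:reduced} with $I=1$.
Thus both directions of the first statement of Theorem~\ref{th:main} can fail for special data points.
\end{example}

\begin{example}[Feasibility Below the Threshold]\label{ex:pattern}
Let $d=1$, $K=4$, $N=5$, $S=2$, and $\Phi(\ba)\ne0$. The pattern
\[
\{0,1,2\},\quad\{0,1,3\},\quad\{0,1,4\},\quad\{2,3,4\}
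\]
has $I=0$, $G=L+1=4$, and $C=1$.
Let $\beta_0,\beta_1$ be the roots of $T_2$ and $\beta_2,\beta_3,\beta_4$ those of $T_3$.
Then \eqref{eq:full} follows from \eqref{eq:orth}.
By Lemma~\ref{le:key}(b), the points are valid unless $T_2$ and $T_3$ share a root $b$.
In that case the quadratic $V=T_3/(z-b)$ would satisfy $\agg{VT_2}=\agg{T_3\cdot T_2/(z-b)}=0$.
With \eqref{eq:orth}, this would put the coefficient vector of $T_2$ in the kernel of $\boldsymbol{H}_3$, contradicting $\deg T_3=3$.
So the scheme is feasible although $I<I^*$.
\end{example}

\appendices

\section{Proof of Theorem~\ref{th:condition}}\label{app:condition}
All operations act entry by entry, so we may take the data to be scalars.
Fix $g$. Divide a polynomial $f$ of degree at most $M$ by $P_g$:
\[
f=P_gR+D_f,\qquad \deg R<C,\quad \deg D_f<N-S.
\]
The remainder $D_f$ interpolates $f$ at the roots of $P_g$.
Hence the linear functional $\varepsilon(f)\triangleq\agg{P_gR}$ satisfies
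$\boldsymbol{Y}-\widehat{\boldsymbol{Y}}(\cN_g)=\varepsilon(F(E))$.
If \eqref{eq:full} holds, then $\varepsilon=0$ and recovery is exact.

Conversely, suppose that recovery is exact for all data.
Then $\varepsilon(F(E))=0$ for $E=t(1+sz)^{K-1}$ and all $s,t\in\CC$.
For $0\le i\le M$, the coefficient of $t^ds^i$ in this identity is $a\binom{M}{i}\varepsilon(z^i)$, where $a\ne0$ is the leading coefficient of $F$.
Thus $\varepsilon=0$, and taking $f=z^jP_g$ with $j\in[C]$ gives \eqref{eq:full}.

\section{Proof of Lemma~\ref{le:key}}\label{app:key}
The coefficients of $T_r$ are polynomials in $\ba$, so they are defined even when data points coincide.
In \eqref{eq:T}, subtract $z$ times each column from the next one, working from right to left.
The last row becomes $(1,0,\ldots,0)$, and expanding along it gives
\begin{equation}\label{eq:pencil}
T_r(z)=\det\Big[\sum_{k\in[K]}w_k(z-\alpha_k)\alpha_k^{i+j}\Big]_{i,j\in[r]}.
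\end{equation}
We evaluate this with the identity
\begin{equation}\label{eq:vdm}
\det\Big[\sum_{s\in[r]}c_s\gamma_s^{i+j}\Big]_{i,j\in[r]}
=\prod_{s\in[r]}c_s\prod_{s<u}(\gamma_u-\gamma_s)^2,
\end{equation}
which holds because the matrix is $\boldsymbol{V}\operatorname{diag}(c_s)\boldsymbol{V}^{\mathsf T}$ for the square Vandermonde matrix $\boldsymbol{V}=[\gamma_s^i]_{i,s\in[r]}$.

Call $\ba$ a \emph{$p$-point configuration} if its entries take exactly $p$ values $\gamma_0,\ldots,\gamma_{p-1}$ and every total weight
$W_s\triangleq\sum_{k:\alpha_k=\gamma_s}w_k$ is nonzero.
Such a configuration exists for each $2\le p\le K$.
Indeed, distinct entries give $p=K$.
Among any three nonzero numbers, some two have a nonzero sum, since $a+b=a+c=b+c=0$ forces $a=0$.
So while $p\ge3$, we can merge two of the points and keep all total weights nonzero.

At a $p$-point configuration, the entries of the matrix in \eqref{eq:pencil} are $\sum_{s\in[p]}W_s(z-\gamma_s)\gamma_s^{i+j}$.
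This sum has $p$ terms, and setting $z=\alpha_k$ makes exactly one of the coefficients $W_s(z-\gamma_s)$ vanish.
Therefore \eqref{eq:vdm}, with $r=p$ and with $r=p-1$, gives:
\begin{enumerate}
\item[(i)] $T_p$ is a nonzero constant times $\prod_{s\in[p]}(z-\gamma_s)$;
\item[(ii)] $T_{p-1}(\alpha_k)\ne0$ for every $k\in[K]$.
\end{enumerate}
Part (a) is (ii) with $p=K$.

For part (b), let $\rho_r(f)$ be the resultant of $f$ and $f'$, taken with formal degrees $r$ and $r-1$.
It is a polynomial in the coefficients of $f$, and it is nonzero exactly when $f$ has degree $r$ and simple roots.
Put
\begin{equation}\label{eq:Phi}
\Phi(\ba)\triangleq\prod_{r=2}^{K-1}\Big(\rho_r(T_r)\prod_{k\in[K]}T_r(\alpha_k)\Big).
\end{equation}
The conclusion of (b) holds exactly when $\Phi(\ba)\ne0$.
By (i), the factor $\rho_r(T_r)$ is nonzero at an $r$-point configuration.
By (ii), each factor $T_r(\alpha_k)$ is nonzero at an $(r+1)$-point configuration.
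So $\Phi$ is a product of nonzero polynomials, and is itself nonzero.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
If valid points satisfy \eqref{eq:reduced}, then
\begin{equation}\label{eq:mK}
m\le K-1.
\end{equation}
Otherwise $Q=\prod_{k\ne0}(z-\alpha_k)$ would have degree less than $m$, and we would get
$0=\agg{QP_\cI}=w_0Q(\alpha_0)P_\cI(\alpha_0)\ne0$.

\emph{First statement, $d\ge2$.}
Here $I\ge I^*$ is equivalent to \eqref{eq:mK}, so it is necessary.
Suppose that it holds. Then $I\ge K$, so there is a monic $B$ of degree $I$ whose roots are simple and include all the data points.
The polynomial $P=B+tT_{K-1}$ is monic of degree $I$ and agrees with $tT_{K-1}$ at the data points.
Thus $\agg{z^jP}=0$ for $j\in[m]$, by \eqref{eq:orth} and \eqref{eq:mK}.
For $t\ne0$, it vanishes at no data point, by Lemma~\ref{le:key}(a).
Its roots are simple for all but finitely many $t$, because $\rho_I(P)$ is a polynomial in $t$ that is nonzero at $t=0$.
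For any such $t\ne0$, take $P_\cI=P$.

\emph{First statement, $d=1$.}
Here $m=K-I$, so $I\ge I^*$ is equivalent to $m\le I$.
Also, \eqref{eq:regime} gives $K\ge3$ and $I\le K-1$.
If $m\le I$, then $2\le I\le K-1$.
The $I$ roots of $T_I$ are then valid by Lemma~\ref{le:key}(b), and they satisfy \eqref{eq:reduced} by \eqref{eq:orth}.

Conversely, suppose that valid points satisfy \eqref{eq:reduced} with $m>I$.
By \eqref{eq:mK}, we have $I=K-m\ge1$, and hence $2\le I+1\le m\le K-1$.
The equations with $j=0,\ldots,I$ say that $\boldsymbol{H}_{I+1}$ annihilates the coefficient vector of $P_\cI$.
So $\det\boldsymbol{H}_{I+1}=0$, that is, $\deg T_{I+1}<I+1$.
This contradicts Lemma~\ref{le:key}(b).
Note that neither necessity argument uses the distinctness of the $\beta_n$.

\emph{Second statement.}
Extend the points from the first statement to valid points $\{\beta_n:n\in[N]\}$.
For $j\in[C]$, the polynomial $z^jP_g$ is $P_\cI$ times a polynomial of degree $j+L<m$.
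Hence \eqref{eq:reduced} implies \eqref{eq:full}, as observed in \cite[Lemma~2]{ZKJ}, and Theorem~\ref{th:condition} gives feasibility.

\section{Proof of Corollary~\ref{co:large}}\label{app:large}
By Theorems~\ref{th:condition} and~\ref{th:main}, it suffices to show that \eqref{eq:full} implies \eqref{eq:reduced} for all valid points.
As in~\cite{ZKJ}, we consider the span of the quotients $Q_g\triangleq P_g/P_\cI$.
The sets $\cN_g\setminus\cI$ are $G$ distinct $L$-subsets of $[N]\setminus\cI$, which has $L+S$ elements.
By \eqref{eq:large}, an $(L+1)$-subset of $[N]\setminus\cI$ contains on average $(L+1)G/\binom{L+S}{L}>L$ of them.
So some $(L+1)$-subset $\mathcal{J}$ has all of its $L$-subsets among them.
Up to nonzero scalars, the corresponding $Q_g$ form the Lagrange basis for the points $\{\beta_n:n\in\mathcal{J}\}$, so they span the polynomials of degree at most $L$.
The products $z^jQ_g$ with $j\in[C]$ therefore span the polynomials of degree less than $C+L=m$, and \eqref{eq:reduced} follows by linearity.

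\end{document}
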